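# When Do Decoupled Features Suffice? Linear Prediction in Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer can predict a Hidden Markov Model (HMM) in context by copying recent tokens into separate one-hot features and regressing on them. The guarantee of Hao et al. (2025) for this construction assumes that the target is linear in those features. We determine which HMMs have this property. For a stationary HMM with positive emissions and transition rank $d$, we prove three results.

(i) Linear predictors can approach the Bayes predictor exactly when it is a task-dependent vector plus a finite-memory linear term shared by all tasks. If there are $K$ distinct task vectors and the memory is $\ell$, then $d\ge K2^\ell$, and $m$-step observability forces $\ell\le m$. Both bounds are attained.

(ii) For one-step observable, mixing HMMs, a linear predictor with error $\epsilon$, on a window of any length, yields a bigram predictor with error $O(\epsilon^{1/3})$. The exponent $1/3$ is optimal.

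(iii) Polynomial features of any fixed degree, with or without a softmax, can approach the Bayes predictor only if each task is a Markov chain of finite order.

## 1 Introduction

HMMs are a standard model for studying in-context learning, because their optimal predictor can depend on the entire history. Hao et al. (2025) construct a Transformer for low-rank, observable HMMs in two stages. Its lower layers place the recent tokens in separate coordinates, and its upper layers fit a linear regression on these decoupled features. The error bound decays exponentially in the window length, provided that the finite-window filter is linear in the features.

Bayes' rule multiplies likelihoods, whereas this regression adds one contribution per token. We therefore ask: *which low-rank HMMs have a linear, or nearly linear, next-token predictor?* We show that low rank and linearity together leave very little room for memory.

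**Theoretical contributions.**

1. **Classification.** We characterize the HMMs with positive emissions on which linear prediction has no asymptotic bias. Each additional lag of memory doubles the required rank (Theorem 1).
2. **Sharp stability.** Under one-step observability, an accurate linear predictor has small weights at every lag but the first. The optimal stability exponent is $1/3$ (Theorems 2 and 3).
3. **Richer readouts.** Interactions of bounded order and a softmax output still leave a bias whenever some task has infinite memory (Theorem 4).

### 1.1 Related works

The closest work is Hao et al. (2025), whose linearity assumption we examine. Dai et al. (2026) compare language models with linear and softmax-linear predictors on one-hot windows, and represent the Bayes predictor using the full Kronecker product of the window. Piotrowski et al. (2025) find an additive approximation to the belief in the first attention layer. Zhao et al. (2026) show that a linear recurrence reproduces the hidden-state logits when transitions are deterministic.

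In statistics, Andersson and Rydén (2009) consistently estimate the best linear predictor of an HMM. Finite-order chains with additive transition probabilities go back to Raftery (1985), and Spreij (2001) studies when an HMM is itself a Markov chain. To our knowledge, no earlier work characterizes when the linear class reaches the Bayes predictor, or gives a stable or higher-degree version.

Our proofs use the classical finite-dimensional space of predictions (Jaeger, 2000; Hsu et al., 2012). The observability condition is that of Even-Dar et al. (2007) and Golowich et al. (2022).

## 2 Starting from an example

Fix $K,\ell\ge1$. Draw a task $\theta$ uniformly from $K$ distinct numbers in $[-1/4,1/4]$, and let $(s_t)$ be independent uniform signs. The hidden state is $h_t=(\theta,s_t,\dots,s_{t+\ell})$. The token is a pair $(a_t,b_t)$ of conditionally independent signs with means $\theta+s_t/2$ and $s_{t+\ell}/2$.

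Given $\theta$, the pairs $(b_{t-\ell},a_t)$ are independent across $t$. Moreover, $\theta$ is the limiting average of the past values of $a_t$. Hence
$$
\mathbb P(a_t=a,\ b_t=b\mid\text{past})=\tfrac14\Big(1+a\theta+\tfrac14\,a\,b_{t-\ell}\Big).
$$
This predictor is a limit of linear ones. It combines a local term with a task term obtained by averaging over the context.

The transition matrix has rank $K2^\ell$. When $K=1$, the model is $\ell$-step observable, because $a_t,\dots,a_{t+\ell-1},b_t$ are independent noisy copies of the $\ell+1$ hidden signs. Theorem 1 shows that this example is extremal in both respects.

## 3 Problem setup

### 3.1 Hidden Markov Models with several tasks

Let $(h_t,o_t)_{t\in\mathbb Z}$ be a stationary HMM with tokens in $[p]$ and a finite hidden space $\mathcal H$, in which every state has positive probability. The transition matrix has rank $d$, and the emission probabilities are $\mathbb T(a\mid h)$. In vector expressions, tokens are identified with their one-hot encodings. The Bayes predictor is
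$$
x_t=\mathbb E[o_t\mid\mathcal F_t]\in\mathbb R^p,\qquad \mathcal F_t=\sigma(o_s:s<t).
$$

We allow the hidden chain to be reducible or periodic. Split it into recurrent classes, and split each class into its cyclic subclasses. The *task* $\tau_t$ is the subclass containing $h_t$. Then $\tau=\tau_0$ determines every $\tau_t$, and $\tau_{t+\nu}=\tau_t$ for a common period $\nu$. For a mixture of irreducible aperiodic HMMs, $\tau$ is the mixture component.

### 3.2 Linear predictors

The *linear bias* is
$$
\epsilon_{\rm lin}=\inf_{L\ge1}\ \inf_{W_1,\dots,W_L\in\mathbb R^{p\times p}}\ \mathbb E\Big\|x_0-\sum_{j=1}^LW_jo_{-j}\Big\|_1 .
$$
The *bigram bias* $\epsilon_{\rm bi}$ is the same infimum with $L=1$. Both classes contain the constants, since the entries of a one-hot vector sum to one.

The next-token construction of Hao et al. (2025) outputs a linear predictor whose weights are computed from independent demonstrations. As a stationary test sequence grows, its limiting error is therefore at least $\epsilon_{\rm lin}$, whatever the window, depth or number of demonstrations.

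## 4 Theoretical analysis

**Notation.** We write $x(a)$ and $W(a,b)$ for entries of vectors and matrices. Let $V_t$ be the space of random variables $\mathbb E[F\mid\mathcal F_0]$, where $F$ ranges over real functions of $o_0,\dots,o_{t-1}$. Thus $V_0$ consists of the constants. Put $V=\bigcup_tV_t$. Identities between random variables hold almost surely.

### 4.1 Low-rank HMM

**Assumption 1 (Positive emissions).** There is $\kappa>0$ with $\mathbb T(a\mid h)\ge\kappa$ for all $a,h$.

This holds, for example, if each token is replaced by a uniform one with some positive probability.

**Assumption 2 ($m$-step observability).** Let $\mathbb M$ map the law of $h_0$ to the law of $(o_0,\dots,o_{m-1})$. There is $\gamma\in(0,1]$ such that $\|\mathbb M\mu-\mathbb M\mu'\|_1\ge\gamma\|\mu-\mu'\|_1$ for all laws $\mu,\mu'$.

The cases $m=1$ and $m>1$ correspond to the two settings of Hao et al. (2025). The next lemma is standard, and Appendix A includes a proof.

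**Lemma 1 (Prediction space).** We have $\dim V\le d$ and $V=V_{d-1}$. Under Assumption 2, $V=V_m$. If $m=1$, every function $F$ of finitely many tokens $o_0,o_1,\dots$ satisfies $\mathbb E[F\mid\mathcal F_0]=f^\top x_0$ for some $f$ with $\|f\|_\infty\le3\|F\|_\infty/\gamma$.

Our main observation is that an additive predictor forces products into this space.

**Lemma 2 (Decoupling creates products).** Suppose $x_t=y_t+A_t$, where $y_t$ is $\mathcal F_0$-measurable and $A_t$ is a function of $o_0,\dots,o_{t-1}$. Then $y_t(a)V_t\subseteq V_{t+1}$ for every $a$.

*Proof.* Let $F$ be a function of $o_0,\dots,o_{t-1}$. Conditioning first on $\mathcal F_t$ gives
$$
\mathbb E\big[F\cdot(\mathbf 1\{o_t=a\}-A_t(a))\mid\mathcal F_0\big]=y_t(a)\,\mathbb E[F\mid\mathcal F_0].\qquad\square
$$

### 4.2 Main results

**Theorem 1 (Classification).**

(a) If $\epsilon_{\rm lin}=0$, then $x_0$ takes at most $dp^{d-1}$ values. Neither assumption is needed here.

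(b) Under Assumption 1, $\epsilon_{\rm lin}=0$ if and only if
$$
x_0=\underbrace{\alpha(\tau)}_{\text{task term}}+\underbrace{\sum_{j=1}^{\ell}W_jo_{-j}}_{\text{shared local term}}\tag{1}
$$
for some finite $\ell$, function $\alpha$ and nonrandom matrices $W_j$.

(c) In (b), take $\ell$ minimal and let $K$ be the number of distinct values of $\alpha(\tau)$. Then
$$
K\,2^\ell\le d .
$$
If Assumption 2 also holds, then $\ell\le m$.

The proof is in Appendix A. Section 2 shows that both bounds in (c) are attained. In particular, consider a one-step observable HMM with positive emissions and a single task. Its linear bias vanishes exactly when its tokens form a first-order Markov chain.

**The role of positivity.** Part (b) fails without Assumption 1. Let $(s_t)$ be independent uniform bits, and let the token be the number $s_{t+1}-s_t$. The predictor is affine in $s_0$. Summing the last $n$ tokens gives $s_0-s_{-n}$, and averaging over $n$ recovers $s_0-1/2$. So $\epsilon_{\rm lin}=0$, although runs of zeros make the memory infinite.

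We next consider approximate linearity. The strength of lag $j$ in a linear predictor is $\omega_j=\max_{a,b,b'}|W_j(a,b)-W_j(a,b')|$.

**Theorem 2 (Cube-root stability).** Let Assumptions 1 and 2 hold with $m=1$. If $\mathbb E\|x_0-\sum_{j\le L}W_jo_{-j}\|_1\le\epsilon\le1$, then
$$
\omega_2\le C\epsilon^{1/3},\qquad\sum_{j\ge3}\omega_j^2\le C\epsilon,\tag{2}
$$
where $C$ depends only on $\gamma$ and $\kappa$.

Let $\rho_s$ be the largest correlation between a function of $o_0$ and a function of $o_s$, and put $\Lambda=1+2\sum_{s\ge1}\rho_s$. If $\Lambda<\infty$, as it is for every irreducible aperiodic hidden chain, then
$$
\epsilon_{\rm bi}\le C\big(\epsilon_{\rm lin}^{1/3}+\sqrt{\Lambda\,\epsilon_{\rm lin}}\big).\tag{3}
$$

**Theorem 3 (Sharpness).** There is a family of HMMs indexed by small $\lambda>0$, with $p=|\mathcal H|=16$ and $d\le4$, such that
$$
\epsilon_{\rm lin}=O(\lambda^3),\qquad\epsilon_{\rm bi}=\Omega(\lambda).
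$$
The family satisfies Assumptions 1 and 2 with $m=1$, and $\kappa^{-1},\gamma^{-1},\Lambda$ are bounded uniformly in $\lambda$.

The proofs are in Appendices B and C.

**Consequences for in-context regression.** The bound (2) does not involve the window length or the mixing rate. For fixed $\gamma,\kappa,\Lambda$, inequality (3) says that an HMM at distance $\delta$ from bigram prediction leaves every linear predictor with error $\Omega(\delta^3)$. The constants can be large when observations are weak, so a long window may still improve substantially on a bigram. However, its error cannot tend to zero.

### 4.3 Extension to interactions and softmax

**Theorem 4.** Let Assumption 1 hold and fix $r$. Let $q_n$ be $\mathbb R^p$-valued polynomials of degree at most $r$ in the one-hot past, on windows of arbitrary finite length. Suppose that $q_n\to x_0$ in probability, or that $\mathrm{Softmax}(q_n)\to x_0$ in probability. Then $x_0$ is a function of $(\tau,o_{-1},\dots,o_{-\ell})$ for some finite $\ell$.

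The proof is in Appendix D. For a single-task HMM with positive emissions and infinite memory, the degree must therefore grow without bound as the error tends to zero. The case $r=1$ includes logistic regression on one-hot windows.

## 5 Proof sketches

**Theorem 1.** Lemma 2 puts products of the variables $y_t$ into $V$. A memory of length $\ell$ supplies $2^\ell$ independent products, while $V$ has only $d$ dimensions.

**Theorems 2 and 3.** Under one-step observability, every bounded prediction is nearly linear, including these products. Their quadratic terms give
$$
\omega_2\omega_3\lesssim\epsilon,\qquad \omega_2^2\lesssim\epsilon+\omega_1\omega_3 .
$$
Together these imply $\omega_2^3\lesssim\epsilon$. The extremal model has leading weights proportional to $(1,\delta,-\delta^2)$, for which the interaction of order $\delta^2$ cancels.

**Theorem 4.** Infinite memory produces many remote tokens that all affect many future predictions. Ramsey's theorem makes the signs of their effects uniform. Products of the predictions then cannot cancel, and they span more than $d$ dimensions.

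## 6 Conclusion

For HMMs with positive emissions, regression on decoupled tokens is asymptotically exact precisely when the Bayes predictor consists of a task vector and a shared local rule. The memory of that rule is at most logarithmic in the rank. These results concern specific readouts and do not limit Transformers with general nonlinear layers. We leave open the optimal stability exponent for $m\ge2$ and a sharp bound on the memory in Theorem 4.

## A Proofs for Lemma 1 and Theorem 1

We use the following terms throughout the appendices.

- An *edit* sets finitely many specified tokens to specified values.
- The *orbit* of a token sequence is the set of all its edits.
- A *difference at position $s$* maps $\phi$ to $\phi|_{o_s=b}-\phi|_{o_s=b'}$, for some $b,b'$.
- A function has *degree at most $r$* on an orbit if all its $(r+1)$-fold differences at distinct positions vanish there.

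Under Assumption 1, any countable family of almost sure identities holds throughout almost every orbit, by Lemma 3 in Appendix E.

### A.1 Proof of Lemma 1

For a function $F$ of $o_0,\dots,o_{t-1}$, put $\phi_F(h)=\mathbb E[F\mid h_{-1}=h]$, and let $U_t$ be the space of these functions. The map $\phi\mapsto\mathbb E[\phi(h_{-1})\mid\mathcal F_0]$ sends $U_t$ onto $V_t$.

The spaces $U_t$ increase and lie in the $d$-dimensional range of the transition operator. They satisfy $U_{t+1}=\sum_aB_aU_t$, where
$$
B_a\phi(h)=\sum_{h'}\mathbb P(h'\mid h)\,\mathbb T(a\mid h')\,\phi(h').
$$
So the sequence is constant after its first repetition. Since $\dim U_0=1$, it is constant from $t=d-1$ onwards.

Under Assumption 2, the stochastic matrix $\mathbb M$ is injective. Hence every function of $h_0$ equals $\mathbb E[F'\mid h_0]$ for a function $F'$ of $o_0,\dots,o_{m-1}$. Applying this to $\phi=\mathbb E[F\mid h_0]$ gives $V=V_m$.

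Finally, let $m=1$ and $|F|\le1$. On vectors $v$ with zero sum, the functional $\mathbb Mv\mapsto\phi^\top v$ has norm at most $1/\gamma$ with respect to $\ell_1$. By Hahn–Banach it is represented by some $f_0$ with $\|f_0\|_\infty\le1/\gamma$. Then $\phi-\mathbb M^\top f_0$ is a constant of absolute value at most $1+1/\gamma$. Adding that constant to $f_0$ gives $f$. $\square$

### A.2 Proof of Theorem 1(a)

Let $\mathcal L_t$ be the $L^1$-closed span of the indicators $\mathbf 1\{o_s=b\}$ with $s<t$. If $\epsilon_{\rm lin}=0$, stationarity puts every coordinate of $x_t$ in $\mathcal L_t$. The sum of a closed subspace and a finite-dimensional one is closed, so
$$
\mathcal L_t=\mathcal L_0+\mathrm{span}\{\mathbf 1\{o_s=b\}:0\le s<t,\ b\in[p]\}.
$$
Thus $x_t=y_t+A_t$ as in Lemma 2, and $y_t$ is bounded.

Take $t=d-1$. By Lemmas 1 and 2, multiplication by each coordinate of $y_t$ preserves $V$. Since $1\in V$, every polynomial in $y_t$ lies in $V$.

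If the support of $y_t$ contained $d+1$ points, interpolation would give $d+1$ independent elements of $V$. So $y_t$ takes at most $d$ values. As $A_t$ takes at most $p^{d-1}$ values, the claim follows. $\square$

### A.3 Proof of Theorem 1(b)

Suppose $\epsilon_{\rm lin}=0$. Every difference of a linear predictor is a nonrandom vector. By Lemma 3, this property passes to the limit $x_0$. Define column $b$ of $W_j$ to be $x_0|_{o_{-j}=b}-x_0|_{o_{-j}=1}$.

If $n$ of the matrices $W_j$ are nonzero, then $x_0$ takes at least $n+1$ values on almost every orbit. To see this, choose a nonzero column from each, and a linear functional that vanishes on none of these columns. The $n$ tokens can then be switched one at a time so that the functional strictly increases.

By (a), only finitely many $W_j$ are nonzero. The remainder $x_0-\sum_jW_jo_{-j}$ is invariant under edits, so it is a function of $\tau$ by Lemma 3. This proves (1).

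Conversely, if (1) holds, then
$$
\frac1n\sum_{i=1}^n\Big(o_{-i\nu}-\sum_jW_jo_{-i\nu-j}\Big)=\alpha(\tau)+\frac1n\sum_{i=1}^n(o_{-i\nu}-x_{-i\nu}).
$$
The last summands are bounded and orthogonal, so their average tends to zero in $L^2$. Hence $\alpha(\tau)$ is a limit of linear predictors, and so is $x_0$. $\square$

### A.4 Proof of Theorem 1(c)

Use the matrices from A.3, so that $\ell$ is the last lag with $W_\ell\ne0$, or $\ell=0$ if there is none. Any other representation (1) only translates $\alpha$. By stationarity, $\alpha(\tau_t)$ is an edit-invariant function of the tokens before time $t$. It is therefore $\mathcal F_0$-measurable, and Lemma 2 applies with
$$
y_t=\alpha(\tau_t)+\sum_{t<j\le\ell}W_jo_{t-j}.
$$
Applying it in increasing order of time shows that $\prod_{t\in S}y_t(a_t)\in V$, for every finite set $S$ of nonnegative times and all coordinates $a_t$.

If $\ell\ge1$, choose $a,b$ with $W_\ell(a,b)\ne0$ and put $Y_t=y_t(a)$ for $0\le t<\ell$. On an orbit, $Y_t$ depends only on $o_{-1},\dots,o_{t-\ell}$. Its difference at position $t-\ell$, between the symbols $b$ and $1$, is $W_\ell(a,b)$.

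The $2^\ell$ products $Y_S=\prod_{t\in S}Y_t$ are linearly independent on almost every orbit. Indeed, write a relation as $A+Y_0B=0$, with $A,B$ multilinear in $Y_1,\dots,Y_{\ell-1}$. The difference at position $-\ell$ gives $B=0$, and then $A=0$. Now continue with $Y_1$, and so on. For $\ell=0$ the only product is $1$.

Every multiple $t\ge\ell$ of $\nu$ has $y_t=\alpha(\tau)$. So $V$ contains $Y_S$ times any polynomial in $\alpha(\tau)$. In particular, it contains $Y_S\mathbf 1\{\alpha(\tau)=\alpha'\}$ for each of the $K$ values $\alpha'$. These $K2^\ell$ functions are independent, and thus $K2^\ell\le d$.

Under Assumption 2, $V$ is spanned by the conditional probabilities of words $w$ of length $m$. Each is a product of $m$ factors of the form $y_t(w_t)+\text{constant}$, so it has degree at most $m$. But $Y_0\cdots Y_{\ell-1}\in V$ has an $\ell$-fold difference equal to $W_\ell(a,b)^\ell\neq0$. Hence $\ell\le m$. $\square$

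## B Proof for Theorem 2

Constants $C$ depend only on $\gamma$ and $\kappa$. We write $U\approx U'$ for $\mathbb E|U-U'|\le C\epsilon$, and put $\hat x=\sum_jW_jo_{-j}$.

Since $p\le1/\kappa$, it suffices to treat one row $a$. Put $g_j(b)=W_j(a,b)$, with $g_j=0$ for $j>L$, and let $\omega_j=\max g_j-\min g_j$. After moving a constant into $g_2$, assume $g_1(1)=0$. Define
$$
G=\sum_{j\ge1}g_j(o_{-j}),\qquad Y=\sum_{j\ge1}g_{j+1}(o_{-j}).
$$
Then $G\approx x_0(a)$ and, by stationarity, $g_1(o_0)+Y\approx x_1(a)$. Editing $o_{-1}$ and using Lemma 3 gives $|g_1|\le1+2\epsilon/\kappa$. Consequently $\omega_1\le C$ and $\mathbb E|Y|\le C$.

**Two products are nearly linear.** For $\|f\|_\infty\le C$, apply Lemma 1 to $F=f(o_0)(\mathbf 1\{o_1=a\}-g_1(o_0))$. It gives $\tilde f$ with $\|\tilde f\|_\infty\le C$ such that
$$
(f^\top x_0)\,Y\approx\mathbb E[F\mid\mathcal F_0]=\tilde f^\top x_0\approx\tilde f^\top\hat x.\tag{4}
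$$
The first approximation follows by conditioning on $\mathcal F_1$.

Taking $f$ to be the all-ones vector shows that $Y\approx f_1^\top x_0$ for a bounded $f_1$. Thus each $U\in\{G,Y\}$ satisfies $U\approx f^\top x_0$ for some $f$ with $\|f\|_\infty\le C$. For that $f$,
$$
UY-\tilde f^\top\hat x=(U-f^\top x_0)Y+\big[(f^\top x_0)Y-\tilde f^\top\hat x\big].
$$
By Cauchy–Schwarz and (4), $\mathbb E|UY-\tilde f^\top\hat x|^{1/2}\le C\sqrt\epsilon$.

The expression inside the absolute value is a polynomial of degree at most two. Write $\partial_j$ for a difference at position $-j$. Lemma 4 gives
$$
\sum_{i<j}\max|\partial_iU\,\partial_jY+\partial_jU\,\partial_iY|^2\le C\epsilon^2,\tag{5}
$$
where each maximum is over the symbols defining the two differences.

**Bounding the weights.** With $U=Y$, inequality (5) gives
$$
\sum_{2\le i<j}\omega_i^2\omega_j^2\le C\epsilon^2.\tag{6}
$$
With $U=G$, use lags $j-1$ and $j$. At both lags, choose the symbols at which $g_j$ is largest and smallest. This gives
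$$
\omega_j^2\le C\epsilon+\omega_{j-1}\omega_{j+1}\qquad(j\ge2).\tag{7}
$$

For $j\ge3$, (6) and (7) imply $\omega_j^2\le C\epsilon$. Hence $A=\sum_{j\ge3}\omega_j^2$ satisfies $A^2\le C\epsilon A+C\epsilon^2$, so $A\le C\epsilon$.

For $j=2$, multiply (7) by $\omega_2$ and use (6) to get $\omega_2^3\le C\epsilon(\omega_2+1)$. Since $\epsilon\le1$, this gives $\omega_2\le C\epsilon^{1/3}$ and proves (2).

**Passing to a bigram.** Replace each term $g_j(o_{-j})$ with $j\ge2$ by its mean. Lag two contributes an error of at most $\omega_2$. The remaining lags satisfy
$$
\mathrm{Var}\Big(\sum_{j\ge3}g_j(o_{-j})\Big)\le\sum_{i,j\ge3}\rho_{|i-j|}\,\omega_i\omega_j\le\Lambda A,
$$
with $\rho_0=1$. Summing over rows and letting $\epsilon$ decrease to $\epsilon_{\rm lin}$ proves (3). $\square$

## C Proof for Theorem 3

### C.1 Construction

Let $\Gamma=\{s\in\{\pm1\}^3:s_3=s_1s_2\}$, and put $s_0=1$. The functions $s_0,\dots,s_3$ form an orthonormal basis on $\Gamma$. Tokens are pairs $o=(a,b)\in\Gamma^2$, and hidden states are pairs $h=(u,v)\in\Gamma^2$.

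Fix $\eta=1/100$ and $0\le\lambda\le1/4$. For each token, define the following affine functions of $z\in\mathbb R^3$:
$$
\begin{aligned}
D&=1+\eta(a_1z_1+a_2z_2+a_3z_3), & y&=\eta(\lambda z_1-2z_2),\\
R_1&=y+\eta a_1(\eta^3\lambda-2\eta^2z_3), & R_2&=\eta z_1+\eta^4a_1,\\
R_3&=0, & N_j&=\eta b_jD+R_j\quad(j=1,2,3).
\end{aligned}
$$
Given $u$, draw $(o,v)$ with probability
$$
\mu(o,v\mid u)=\tfrac1{64}\big[D(u)+2v_1N_1(u)+v_2N_2(u)+v_3N_3(u)\big].
$$
Given $v$, draw the next value $u'$ with probability
$$
\tfrac14\big(1+\tfrac12u_1'v_1+\lambda^2u_2'v_2+\lambda^2u_3'v_3\big).
$$

Both expressions sum to one, and the bracket in $\mu$ lies in $[1/2,3/2]$. This defines an HMM with emission law $\mu(o\mid u,v)\ge1/48$. Its transition factors through $u'$, so $d\le4$. All transition probabilities are bounded below uniformly in $\lambda$, so $\Lambda$ is uniformly bounded.

To check observability, expand $\mu$ in the basis $u_iv_j$, $0\le i,j\le3$. The coefficients are functions of the token, and they have the same span as the emission columns. For $j=0$ they are nonzero multiples of $a_i$. For $j\ge1$ they are nonzero multiples of $a_ib_j$, plus functions of $a$. So they span $\mathbb R^{16}$, and the emission matrix is invertible for every $\lambda\in[0,1/4]$. Continuity and compactness give a uniform $\gamma>0$.

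### C.2 Expansion of the filter

Let $z=\mathbb E[u_t\mid\mathcal F_t]$. Then $x_t(a,b)=D(z)/16$. After observing $(a,b)$, Bayes' rule gives
$$
z_1^+=\eta b_1+\frac{R_1}D,\qquad z_2^+=\lambda^2\Big(\eta b_2+\frac{R_2}D\Big),\qquad z_3^+=\lambda^2\eta b_3 .
$$
Write $b',b'',b'''$ for the $b$-components at lags one, two and three. All error terms below are uniform over histories.

First, $z_2,z_3=O(\lambda^2)$. Hence $R_1=O(\lambda)$ and $z_1=\eta b_1'+O(\lambda)$. It follows that $R_2=\eta z_1D+O(\lambda)$ and
$$
Dy-R_1=\eta a_1\big(z_1y-\eta^3\lambda+2\eta^2z_3\big)+O(\lambda^3).\tag{8}
$$
The right side is $O(\lambda^2)$. Substituting into the recursion yields
$$
z_1=\eta b_1'+\eta^2\lambda b_1''+O(\lambda^2),\qquad z_2=\lambda^2(\eta b_2'+\eta^2b_1'')+O(\lambda^3).
$$
Using $b_1'b_2'=b_3'$, we now obtain
$$
\begin{aligned}
z_1y&=\eta\lambda\big(\eta^2+2\eta^3\lambda b_1'b_1''\big)-2\eta\lambda^2\big(\eta^2b_3'+\eta^3b_1'b_1''\big)+O(\lambda^3)\\
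&=\eta^3\lambda-2\eta^2z_3+O(\lambda^3).
\end{aligned}
$$
The interaction $b_1'b_1''$ cancels, so (8) is in fact $O(\lambda^3)$. Thus $z_1^+=\eta b_1+y+O(\lambda^3)$, which gives
$$
z_1=\eta b_1'+\eta^2\lambda b_1''-2\eta^2\lambda^2b_2''-\eta^3\lambda^2b_1'''+O(\lambda^3).
$$

Every coordinate of $z$ is therefore within $O(\lambda^3)$ of a linear function of three one-hot tokens. The same holds for $x_t$, so $\epsilon_{\rm lin}=O(\lambda^3)$.

Two edits of lag two with opposite values of $b_1''$ produce Bayes predictions at distance $\Omega(\lambda)$. A bigram predictor takes the same value after both edits. The triangle inequality and Lemma 3 give $\epsilon_{\rm bi}=\Omega(\lambda)$. $\square$

## D Proof for Theorem 4

By Lemma 3, the degree bound passes to limits. In the first case, each $x_t(a)$ has degree at most $r$ on almost every orbit. In the softmax case, the same holds for each $\log(x_t(a)/x_t(b))$, because $x_t(a)\ge\kappa$.

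### D.1 Remote tokens affect many predictions

Say that position $j<0$ *influences* time $t\ge0$ if two sequences in the orbit differ only at $j$ and have different values of $x_t$. This event is invariant under edits, so the task determines it.

Suppose that, in each task, only finitely many positions influence time $0$. Choose $\ell$ to cover all of them. After the last $\ell$ tokens are set to a fixed word, $x_0$ is invariant under edits and hence a function of $\tau$. This is the desired conclusion.

Otherwise, condition on a task in which infinitely many positions influence time $0$. We derive a contradiction. Fix a multiple $N$ of $\nu d$ with $N\ge pd^2\kappa^{-r-1}$. The conditional law is invariant under a shift by $N$, so infinitely many $j<0$ influence time $N$.

Each such $j$ influences some time in every block $\{s,\dots,s+d-1\}\subseteq[0,N)$. If it did not, editing $j$ would preserve the conditional law of that block given $\mathcal F_s$. By Lemma 1 it would then preserve the conditional law of $o_s,\dots,o_N$, and hence $x_N$. So $j$ influences at least $N/d$ times in $[0,N)$.

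Put $f_t=x_t(o_t)$. We claim that if $j$ influences $t$, then
$$
\mathbb P(\text{some replacement of }o_j\text{ changes }f_t)\ge\kappa^{r+1}.\tag{9}
$$
Some difference $\phi$ at $j$, of a coordinate or a log-ratio of $x_t$, is not identically zero on the orbit. It has degree at most $r$. A nonzero iterated difference of $\phi$ of maximal order is constant on the orbit and involves at most $r$ positions. There are countably many choices of these differences, and their validity is invariant under edits. We may therefore take them to be nonrandom.

Whatever the other tokens are, some assignment to those positions makes $\phi\ne0$. Conditioning on the hidden path gives $\mathbb P(\phi\ne0)\ge\kappa^r$. On this $\mathcal F_t$-measurable event, a replacement of $o_j$ changes some coordinate $x_t(a)$. We then have $o_t=a$ with conditional probability at least $\kappa$. This proves (9).

Let $n_j\le N$ count the times $t\in[0,N)$ at which the event in (9) occurs. The reverse Fatou lemma gives
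$$
\mathbb E\limsup_{j\to-\infty}n_j\ge\kappa^{r+1}N/d\ge pd .
$$
So with positive probability, $n_j\ge pd$ for infinitely many $j$. Fix such a token sequence whose orbit satisfies all the almost sure identities used here. The pigeonhole principle gives:

- an infinite set $S$ of negative positions, with one replacement symbol for each;
- a set $I\subseteq[0,N)$ of $d$ times, such that each single replacement changes every $f_t$ with $t\in I$.

For finite $A\subset S$, let $f_t(A)>0$ be the value after replacing the tokens in $A$. The product $F_t=f_0\cdots f_{t-1}$ is the conditional probability of a fixed word. By Lemma 1, the functions $F_0,\dots,F_N$ span at most $d$ dimensions. It remains to show that the $d+1$ functions $F_t$ with $t\in I\cup\{N\}$ are linearly independent.

### D.2 Polynomial readout

By Möbius inversion, a function of degree at most $r$ restricts to a polynomial $q(A)=\sum_{B\subseteq A,\,|B|\le r}c_B$. Call $q$ *regular* if the sign of $c_B$, in $\{-,0,+\}$, depends only on $|B|$. Ramsey's theorem says that every finite coloring of the $k$-subsets of an infinite set has an infinite monochromatic subset. So any finite family of polynomials becomes regular on some infinite subset of $S$.

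Shrink $S$ so that all $f_t$ are regular. The degree of their product is then the sum of their degrees, because each coefficient in that degree is a sum of nonzero terms of one sign. Also $\deg f_t\ge1$ for $t\in I$. The functions $F_t$ with $t\in I\cup\{N\}$ thus have distinct degrees and are independent.

### D.3 Softmax readout

Here
$$
\frac1{f_t}=\sum_a\frac{x_t(a)}{x_t(o_t)}=\sum_ac_{t,a}\,e^{q_{t,a}},
$$
where $c_{t,a}>0$, the $q_{t,a}$ are polynomials vanishing at $\emptyset$, and $q_{t,o_t}=0$. Put $E_N=\{0\}$ and $E_t=E_{t+1}+\{q_{t,a}:a\in[p]\}$. Then $F_t/F_N$ is a combination of the functions $e^q$, $q\in E_t$, with every coefficient positive.

Shrink $S$ so that all differences of elements of $E_0$ are regular, and identify polynomials that now coincide. By Lemma 5, the functions $e^q$ with $q\in E_0$ are linearly independent.

We have $E_t\supseteq E_{t+1}$. For $t\in I$, some $q_{t,a}$ is nonzero. The inclusion is then strict, because no nonempty finite subset of a real vector space is invariant under a nonzero translation. The functions $F_t/F_N$ with $t\in I\cup\{N\}$ therefore have strictly nested sets of exponents, and are independent. $\square$

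## E Technical Lemmas

**Lemma 3 (Edits).** Let Assumption 1 hold.

(i) If an edit $e$ sets $k$ tokens, then $\mathbb E[\phi\circ e]\le\kappa^{-k}\mathbb E[\phi]$ for every nonnegative function $\phi$ of the tokens. In particular, edits preserve almost sure identities and convergence in probability.

(ii) An $\mathcal F_t$-measurable variable that is invariant under edits is a function of $\tau$.

*Proof.* Given the hidden path, the tokens are independent, and the values specified by $e$ occur with probability at least $\kappa^k$. This proves (i).

An invariant variable is measurable, up to null sets, with respect to $\mathcal F_{-n}$ for every $n$. The tail σ-field of a stationary finite Markov chain is generated, up to null sets, by its cyclic subclass at time zero (Blackwell and Freedman, 1964). Applying this to the time reversal of $(h_t,o_t)$ proves (ii). $\square$

**Lemma 4 (Small quadratics have small interactions).** Under Assumption 1, every polynomial $R$ of degree at most two in finitely many past one-hot tokens satisfies
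$$
\sum_{i<j}\max|\partial_i\partial_jR|^2\le C_\kappa\big(\mathbb E|R|^{1/2}\big)^4 .
$$

*Proof.* Condition on the hidden path. The tokens become independent, with all atoms at least $\kappa$. On such a product space, hypercontractivity gives $\|R\|_4\le3\kappa^{-1/2}\|R\|_2$ in degree two (O'Donnell, 2014, Chapter 10). The Paley–Zygmund inequality then bounds the conditional mean of $|R|^{1/2}$ below by $c_\kappa\|R\|_2^{1/2}$.

Let $R_{ij}$ be the component on lags $i,j$ in the orthogonal Hoeffding decomposition. Then
$$
|\partial_i\partial_jR|=|\partial_i\partial_jR_{ij}|\le4\|R_{ij}\|_2/\kappa .
$$
So the sum in the statement is at most $16\kappa^{-2}\|R\|_2^2$. That sum does not depend on the hidden path. Taking fourth roots and averaging over the path finishes the proof. $\square$

For the last lemma, an *exponential sum of level $r$* on an infinite set $S$ is a formal finite sum $\sum_qc_qe^q$. Its exponents are polynomials of degree at most $r$ on finite subsets of $S$, vanishing at $\emptyset$. Formal exponential sums form the group algebra of a torsion-free abelian group, so they have no zero divisors.

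Call a sum *proper* if it is formally nonzero and its exponents remain distinct on every infinite subset. By Ramsey's theorem, every sum restricts on some infinite subset either to zero or to a proper sum whose exponents have regular differences.

**Lemma 5 (Independence of exponentials).** A proper exponential sum does not vanish identically.

*Proof.* We adapt Artin's elimination argument for the independence of characters. We use induction on the level $r$, the case $r=0$ being immediate.

Suppose a proper sum of level $r\ge1$ vanishes. Make its exponent differences regular, and group its terms by the degree-$r$ part of the exponent. This gives a relation
$$
\sum_{i=1}^kF_ie^{Q_i}\equiv0.\tag{10}
$$
Here each $F_i$ is proper of level $r-1$, and each $Q_i$ is homogeneous of degree $r$. For $i\ne j$, the degree-$r$ coefficients of $Q_i-Q_j$ are nonzero and of one sign.

Among all such relations on all infinite sets, choose one with $k$ minimal. Shrink $S$ so that the exponent differences within each $F_i$ are regular. The induction hypothesis gives $k\ge2$.

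For finite $B\subset S$ and $A\subset S\setminus B$, put
$$
G_i(A)=F_i(A\cup B)\,e^{Q_i(A\cup B)-Q_i(A)} .
$$
This is a sum of level $r-1$. It is proper, because adjoining $B$ preserves the top-degree part of every exponent difference. Evaluating (10) at $A$ and at $A\cup B$, and eliminating the first term, gives
$$
\sum_{i\ge2}(F_1G_i-G_1F_i)\,e^{Q_i}\equiv0 .
$$
Inside any infinite subset of $S\setminus B$, pass to a further infinite subset on which each coefficient is zero or proper. By minimality of $k$, all of them are zero. So $F_1G_2=G_1F_2$ formally on that subset.

If $r=1$, the $F_i$ are nonzero constants, and this identity says $Q_1(B)=Q_2(B)$. That is false for a singleton $B$.

If $r\ge2$, the two products are nonzero and so share an exponent. Compare its parts of degree $r-1$, and put $Q=Q_2-Q_1$. We find that
$$
P_B(A)=\sum_{s\in B}\big(Q(A\cup\{s\})-Q(A)\big)
$$
agrees on that subset with a member of a finite list of polynomials. The list is determined by the exponents of $F_1$ and $F_2$, and does not depend on $B$.

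Take a chain $B_1\subsetneq\dots\subsetneq B_n$ longer than the list, and repeat the argument on nested infinite subsets of $S\setminus B_n$. For some $i<j$, the polynomial $P_{B_j}-P_{B_i}$ vanishes on an infinite set. But each of its degree-$(r-1)$ coefficients is a nonempty sum of nonzero numbers of one sign. This is a contradiction. $\square$
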